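# Tight Regret Bounds for Extensive-Form Coarse Correlated Equilibrium at Fixed Depth: The Cost of Many Triggers at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Farina, Celli, and Sandholm showed that extensive-form coarse correlated equilibrium (EFCCE) can be learned through a closed-form fixed point. Their guarantee concerns deviations with a single trigger. A player who responds optimally to the mediator may use many triggers at once, and for this full incentive gap the known $\sqrt T$-type regret bounds grow polynomially with the size of the game. *How far can these bounds be improved?*

We answer this question at every fixed depth $D\ge2$, for mixed strategies, full-information feedback, and payoffs in $[0,1]$. Suppose each information set has at most $A$ actions, and each pure strategy reaches at most $M\ge D$ information sets. Then the minimax regret against an adversary is
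$$\Theta_D\Big(\log A\,\sqrt{MT\,\log T\,\log^{D-2}(AT)}\Big),$$
provided that $(M\ln^D(2A))^2\le T\le 2^{\sqrt A}$ and $T$ exceeds a constant depending on $D$. The upper bound holds for every $T\ge2$ and is attained by efficient deterministic dynamics. Thus, at fixed depth, EFCCE can be learned at a nearly $1/\sqrt T$ rate with polylogarithmic dependence on the number of actions. No such regret bound is possible for the full gap of extensive-form correlated equilibrium.

## 1 Introduction

In a correlated equilibrium, a mediator draws an action profile and privately tells each player what to do, and nobody gains by disobeying (Aumann 1974). Players can reach such an equilibrium without a central planner, by each minimizing a suitable regret (Hart and Mas-Colell 2000).

In extensive-form games the concept depends on when a player must commit to obeying:

- In a *normal-form coarse correlated equilibrium* (NFCCE), the player commits before the game.
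- In an *extensive-form coarse correlated equilibrium* (EFCCE; Farina, Bianchi, and Sandholm 2020), the player commits at each information set, just before hearing the recommendation.
- In an *extensive-form correlated equilibrium* (EFCE; von Stengel and Forges 2008), the player decides after hearing it.

Farina, Celli, and Sandholm (2021), henceforth FCS, gave dynamics for EFCCE that replace stationary distributions by a closed-form fixed point. They concluded that learning EFCCE resembles learning NFCCE more than learning EFCE. Their regret bound is $O(|\Sigma|\sqrt T)$, where $\Sigma$ is the set of the player's sequences. It holds against deviations that leave the mediator at one *trigger* information set.

Single triggers characterize exact equilibria, but they can badly understate the incentives in an approximate one. Let each player begin by privately picking one of $A$ meaningless labels, and let the mediator recommend the label uniformly at random. Every later information set is then reached with probability at most $1/A$. Every NFCCE thus becomes a $1/A$-approximate EFCCE in the single-trigger sense, although no incentive has changed.

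We therefore study the *full gap*: the largest gain that a player can obtain from any response to the mediator. This leads to the question: *what is the best regret bound for the full gap of EFCCE, and does it still resemble the bound for NFCCE?*

We determine that bound up to a factor depending only on the depth $D$, for the horizons specified in Theorem 1. With two moves of $A$ actions each, for example, it is $\Theta(\log A\sqrt{T\log T})$ for $T$ between a polylogarithm of $A$ and $2^{\sqrt A}$. At fixed depth the result has two consequences.

- **EFCCE is within logarithmic factors of NFCCE.** The regret is $\tilde O(\sqrt{MT})$, where $M$ bounds the number of information sets that one pure strategy can reach. The tree itself may have on the order of $MA^D$ sequences. For EFCE no such bound exists, even with one move.
- **The logarithmic factors are necessary, including those in $T$.** A bound that is exactly proportional to $\sqrt T$ at all horizons must carry a factor $\sqrt{A^{D-1}}$.

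Our algorithm uses the closed form of FCS in a new way. The fixed point behaves at each information set as a mixture of at most $D$ local learners. We design local learners that use little of the tree over the whole run, and the fixed point inherits this property.

**Related work.** For single triggers, $\Phi$-Hedge has regret logarithmic in the number of deviations (see Bai et al. 2022), and Anagnostides et al. (2022) obtain faster rates in self-play. Soleymani et al. (2026) prove tight lower bounds for external regret on trees.

Song, Mei, and Bai (2022) draw the distinction between one trigger and many for EFCE. Their deviations include ours. Their bound, $\tilde O(\sqrt{|\mathcal I|AT})$ at fixed depth with $|\mathcal I|$ information sets, is the best $\sqrt T$-type bound for the full gap that we know of.

The swap-regret algorithms of Peng and Rubinstein (2024) and Dagan et al. (2024) also apply. For fixed accuracy $\epsilon$ they depend polylogarithmically on $A$, but they need a number of iterations exponential in $1/\epsilon$. For EFCE, the regret for the full gap with one move is swap regret, which is $\Omega(\min\{T/\log T,\sqrt{A^{1-o(1)}T}\})$ (Peng and Rubinstein 2024, Theorem 1.2).

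The closest work to our local learner is by Asi, Feldman, and Kale (2026). They obtain $\tilde O(\sqrt T)$ external regret while using polylogarithmically many distinct experts, and we claim no novelty for that phenomenon. Our learner must also adapt to the scale of its utilities and account for the part of the tree used below each action. Without the latter feature, our analysis would lose a factor $(\log A)^{(D-2)/2}$.

Penalizing a weight as it reaches new highs is inspired by the insurance strategies of Dawid et al. (2011). Using accumulated gains to change a learner's parameters appears in Even-Dar et al. (2008). Our lower bound uses nested time intervals, as in Peng and Rubinstein (2024) and Dagan et al. (2024). It then exploits noise separately on each path that the learner was forced to use, in the spirit of Blum and Mansour (2007) and Ito (2020).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $v^+$ for the coordinatewise positive part of $v$.

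### 2.1 Extensive-Form Games

Fix a player with perfect recall.

**Information sets and sequences.** The player's information sets $\mathcal I$ form a forest under the ancestor order $\preceq$. The actions at $I$ are $\mathcal A(I)$. The sequences $\Sigma$ are the pairs $(I,a)$ and the empty sequence. We write $\sigma(I)$ for the parent sequence of $I$, and $\mathcal C(I,a)$ for the set of information sets with parent sequence $(I,a)$. We write $(J,a)\succeq I$ when $J\succeq I$.

The depth $d(I)$ is the number of information sets $I'\preceq I$. Define
$$M_I=1+\max_{a\in\mathcal A(I)}\sum_{J\in\mathcal C(I,a)}M_J .$$
This is the largest number of information sets that one pure continuation from $I$ can reach. A *$(D,A,M)$-tree* has depth at most $D$, at most $A$ actions at each information set, and $\sum_{I\text{ root}}M_I\le M$. Throughout, $D,A\ge2$ and $\Lambda=\ln(2A)\ge1$.

**Sequence-form strategies.** A strategy $x\in\mathcal Q$ assigns to each sequence the product of the player's action probabilities along it. We write $x(I)=x[\sigma(I)]$. The continuation strategies from $I$ form the set $\mathcal Q_I$, and the pure ones form $\Pi_I$. For $q\in\mathcal Q_I$ we set $q(I)=1$, and $q(J)=q[\sigma(J)]$ for $J\succ I$.

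**Utilities.** A utility vector $\ell\in\mathbb R^\Sigma$ satisfies $\langle\ell,x\rangle\in[0,1]$ for all $x\in\mathcal Q$. Put
$$\langle\ell,q\rangle_I=\sum_{\sigma\succeq I}\ell[\sigma]q[\sigma],\qquad \rho_I=\max_{q,q'\in\mathcal Q_I}\langle\ell,q-q'\rangle_I .$$

**Lemma 1.** *For each $J$, let $b_J\ge0$ be a vector on $\mathcal A(J)$ with $\|b_J\|_1\le1$. Let $b(I\to J)$ be the product of the entries along the path from $I$ to $J$, with $b(I\to I)=1$. Then*
$$\sum_{J\succeq I}b(I\to J)M_J\le DM_I,\qquad \sum_{J\succeq I}b(I\to J)\rho_J\le D\rho_I .$$
*Moreover, $\sum_{I\text{ root}}\rho_I\le1$ and $\sum_{J\in\mathcal I}A^{1-d(J)}\le M$.*

### 2.2 Regret Minimization and the Closed-Form Fixed Point

At each time $t\in[T]$, the learner outputs $x^t\in\mathcal Q$ and then observes a utility vector $\ell^t$. The horizon $T$ is known. We use two existing results.

**Proposition 1** (FCS, Theorem 3). *Let $\lambda_I\ge0$ and $q_I\in\mathcal Q_I$ for each $I$. Define $x$ top-down by $x[\varnothing]=1$ and*
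$$x[(J,a)]=\frac{\sum_{I\preceq J}\lambda_I\,x(I)\,q_I[(J,a)]}{\sum_{I\preceq J}\lambda_I},\tag{1}$$
*using $x(J)/|\mathcal A(J)|$ when the denominator is zero. Then $x\in\mathcal Q$, it is computed in $O(|\Sigma|D)$ time, and for every $\ell$,*
$$\sum_I\lambda_I\,\langle\ell,\;x(I)q_I-x\rangle_I=0 .$$

FCS normalize $\lambda$ to sum to one. Formula (1) is invariant under scaling, and the case $\lambda=0$ is immediate.

**Proposition 2** (adaptive gradient ascent; see Duchi, Hazan, and Singer 2011). *Let $r^1,\dots,r^T\in\mathbb R$ and $\lambda^1\in[0,1]$. Let $\lambda^{t+1}$ be the projection onto $[0,1]$ of $\lambda^t+r^t/\big(\sum_{t'\le t}(r^{t'})^2\big)^{1/2}$, where $0/0=0$. Then*
$$\Big(\sum_tr^t\Big)^+\le\sum_t\lambda^tr^t+\frac32\Big(\sum_t(r^t)^2\Big)^{1/2}.$$

## 3 Full Coarse Trigger Regret and Relationship with EFCCE

### 3.1 Deviations with Many Triggers

A player who has obeyed so far learns nothing from past recommendations beyond the current information set. A pure response to the mediator therefore consists of an antichain $\mathcal T\subseteq\mathcal I$, where the player first refuses to commit, and a continuation $\hat\pi_I\in\Pi_I$ for each $I\in\mathcal T$. The response replaces $x[\sigma]$ by $x(I)\hat\pi_I[\sigma]$ whenever $\sigma\succeq I\in\mathcal T$, and leaves the other entries unchanged.

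**Definition 1.** The regret of trigger $I$ and the *full coarse trigger regret* are
$$R_I=\max_{\hat\pi\in\Pi_I}\sum_{t=1}^T\langle\ell^t,\;x^t(I)\hat\pi-x^t\rangle_I,\qquad R^T=\max_{\mathcal T\text{ antichain}}\ \sum_{I\in\mathcal T}R_I .$$

The regret of FCS is $\max_IR_I\le R^T$.

### 3.2 The Full Gap and Its Minimax Regret

The *full gap* of a distribution over strategy profiles is the largest expected gain of any player from any such response. Suppose each player $i$ observes the utility vector induced by the others' mixed strategies. By linearity, the full gap of
$$\mu=\frac1T\sum_{t=1}^T\bigotimes_i x^{(i),t}$$
equals $\max_iR^{(i),T}/T$. This is the distribution evaluated in the experiments of FCS. Our upper bounds concern $\mu$, rather than a sample of $T$ pure profiles.

Let $R^\star(D,A,M,T)$ be the minimax value of $\mathbb E[R^T]$ on the worst $(D,A,M)$-tree. Learners may be randomized, and the adversary fixes the utility sequence in advance. Our main result is the following. All proofs are in Appendix A.

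**Theorem 1.** *For every $D\ge2$ there is a constant $T_D$ with the following property. For all $A\ge2$, $M\ge D$, and $T\ge\max\{T_D,(M\Lambda^D)^2\}$,*
$$R^\star=\begin{cases}\Theta_D\Big(\log A\,\sqrt{MT\,\log T\,\log^{D-2}(AT)}\Big)&\text{if }\log_2T\le\sqrt A,\\[2mm] \Theta_D\Big(\sqrt{MT\,A^{D-1}\log A}\Big)&\text{if }\log_2T\ge A.\end{cases}$$
*For $\sqrt A<\log_2T<A$, the first expression is an upper bound and is tight within a factor $O_D(\sqrt{\log A})$.*

The upper bounds are attained by a deterministic learner, so they also hold against adaptive adversaries.

## 4 An Efficient Algorithm for Full Coarse Trigger Regret

Each trigger that the learner uses contributes a statistical error, and a deviator with many triggers collects all of these errors. We measure how much of the tree the learner uses by its *envelope*
$$\mathcal E=\sum_{I\in\mathcal I}M_I\max_{t\le T}x^t(I).$$
Our algorithm has regret $O(D\sqrt{\Lambda\mathcal ET})$, so the task is to keep $\mathcal E$ small.

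### 4.1 Regret Minimization with Caps and Tolls

The local learner has $n\le A$ actions. At each time it outputs a distribution $y^t$ and a vector of *caps* $m^t\ge y^t$. It then observes a utility vector $g^t$ and a vector of *tolls* $s^t\in[0,1]^n$. The toll of an action will measure the growth of the caps below that action.

The learner runs exponential weights, with each weight divided by its cap. A cap is doubled when the probability exceeds it, and halved when the probability falls far below it. The gap between these two thresholds turns movement of the caps into a gain over every fixed action. Once the gain is large enough, it pays for a restart with half the learning rate.

---

**Algorithm 1: Capped exponential weights**

**Data:** initial scale $\delta\in(0,1]$ and toll budget $N\ge\Lambda$.

**State:** A *restart* sets $z=0$, $m=(1/n,\dots,1/n)$, and $C=0$. Begin in that state, with $\beta=\delta$ and $V=0$. At every moment,
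$$W=\sum_a\frac{e^{z[a]}}{m[a]},\qquad y[a]=\frac{e^{z[a]}}{m[a]\,W}.$$

**function** NextElement(): return $(y,m)$.

**function** Observe$(g,s)$:

1. Set $V\leftarrow V+(\max_ag[a]-\min_ag[a])^2$. If $V>\Lambda\beta^2$, set $\beta\leftarrow2\sqrt{V/\Lambda}$, restart, and return.
2. Set $C\leftarrow C+\frac\Lambda N\langle y,s\rangle$, and then $z\leftarrow z+\frac1\beta(g-\langle y,g\rangle\mathbf 1)-\frac\Lambda Ns$.
3. While $C<96\Lambda$ and one of the following adjustments applies to some action $a$, perform it and add the absolute change of $m[a]$ to $C$:
   - if $y[a]>m[a]$, double $m[a]$;
   - if $m[a]>1/n$ and $y[a]<m[a]/8$, halve $m[a]$.
4. If $C\ge96\Lambda$, set $\beta\leftarrow2\beta$ and restart.

---

**Lemma 2.** *Suppose each $g^t$ has range $\varrho_t\le1$, and $\sum_{t\le T}s^t[a]\le N$ for every action $a$. Then Algorithm 1 satisfies:*

*(a) $m^t[a]\ge\max\{y^t[a],1/n\}$ for all $a$, and $\|m^t\|_1\le9$;*

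*(b) $\displaystyle\max_a\sum_t\big(g^t[a]-\langle g^t,y^t\rangle\big)\le18\Big(\Lambda\sum_t\varrho_t^2\Big)^{1/2}+4\Lambda\delta$;*

*(c) $\displaystyle\sum_t\Big(\|(m^{t+1}-m^t)^+\|_1+\langle m^t,s^t\rangle\Big)\le800\,N\log_2(4T/\delta)$.*

### 4.2 Composition through the Closed Form

As in FCS, each trigger $I$ learns a continuation by counterfactual regret minimization (Zinkevich et al. 2007). For each pair $I\preceq J$ we run a copy $\mathcal R_{I,J}$ of Algorithm 1 on $\mathcal A(J)$. It has initial scale $A^{1-d(J)}$ and budget $N_{d(J)}$, where
$$N_D=N_{D-1}=\Lambda,\qquad N_{d-1}=100\,N_d\log_2(4TA^{d-1})\quad(1\le d\le D-1).$$

The outputs $y^t_{I,J}$, for $J\succeq I$, are the action probabilities of a continuation $q^t_I\in\mathcal Q_I$. Let $v^t_{I,J}$ be the value, under $\langle\ell^t,\cdot\rangle_J$, of following these probabilities from $J$. The utility passed to $\mathcal R_{I,J}$ is
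$$g^t_{I,J}[a]=x^t(I)\Big(\ell^t[(J,a)]+\sum_{J'\in\mathcal C(J,a)}v^t_{I,J'}\Big).\tag{2}$$

The tolls are computed bottom-up from the normalized caps $\bar m^t_J=\frac1{9D}\sum_{I\preceq J}m^t_{I,J}$. Set
$$s^t_J[a]=\sum_{J'\in\mathcal C(J,a)}\frac{M_{J'}}{M_J}\,\kappa^t_{J'},\tag{3}$$
where $\kappa^t_J=0$ if $d(J)=D$, and otherwise
$$\kappa^t_J=\min\Big\{1,\ \|(\bar m^{t+1}_J-\bar m^t_J)^+\|_1+\langle\bar m^t_J,s^t_J\rangle\Big\}.\tag{4}$$

---

**Algorithm 2: Full coarse trigger regret minimizer**

**Data:** the learners $\mathcal R_{I,J}$, and a weight $\lambda_I^1=1$ for each $I$.

**function** NextStrategy(): form the continuations $q^t_I$, and return the strategy $x^t$ given by (1).

**function** ObserveUtility$(\ell^t)$:

1. Compute all vectors $g^t_{I,J}$ by (2).
2. For each $J$ in bottom-up order: compute $s^t_J$, pass $(g^t_{I,J},s^t_J)$ to $\mathcal R_{I,J}$ for every $I\preceq J$, and compute $\kappa^t_J$.
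3. Update each $\lambda_I$ as in Proposition 2, with $r^t_I=\langle\ell^t,\,x^t(I)q^t_I-x^t\rangle_I$.

---

By (1), the behavior of $x^t$ at $J$ is either uniform or a mixture of the distributions $y^t_{I,J}$. The caps therefore control the strategy that is actually played.

**Lemma 3.** *In Algorithm 2, every local learner satisfies the hypotheses of Lemma 2, and*
$$\mathcal E\le(9D)^{D-1}DM(1+N_0).$$

**Theorem 2.** *On every $(D,A,M)$-tree, for every $T\ge1$ and every utility sequence, Algorithm 2 satisfies both*
$$R^T\le(34D)^D\,\Lambda\sqrt{MT\log_2(4T)\log_2^{D-2}(4AT)}\qquad\text{and}\qquad R^T\le24D^{3/2}\sqrt{\Lambda|\mathcal I|T}.$$
*Its $T$ iterations take $O\big(|\Sigma|D\,(T+\Lambda^2\log(TA^D))\big)$ operations on real numbers.*

Up to an additive term that is logarithmic in $T$, the running time is thus the $O(|\Sigma|D)$ per iteration of FCS.

**Corollary 1.** *Suppose every player has a $(D,A,M)$-tree and payoffs in $[0,1]$, and runs Algorithm 2. Then a horizon $T=O_D\big(M\epsilon^{-2}\log^{D+1}(AM/\epsilon)\big)$ suffices for $\mu$ to have full gap at most $\epsilon\in(0,1)$.*

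## 5 A Matching Lower Bound

The adversary forces the learner through $K$ disjoint sets of paths, one after another. Below each set it poses a fresh learning problem. A deviator with many triggers solves all of these problems in hindsight, which multiplies the usual regret by $\sqrt K$.

Two devices force the learner to move. *Escalation* offers a new action at stakes that dwarf the earlier ones, and can be repeated about $\log T$ times. *Elimination* repeatedly removes most of the good actions at random, and can be repeated about $\log A$ times. We never use escalation below elimination, because a surviving action would carry its high-stakes gains into later low-stakes rounds.

### 5.1 The Hard Instance

**The tree.** Let $h=D-1$ and $H=M-h\ge1$. The player makes $h$ successive choices from $[A]$, forming a path $p\in[A]^h$. The player then observes a type $\theta\in[H]$ and picks a final action $b\in[A]$. This is a $(D,A,M)$-tree. For a set $P\subseteq[A]^d$, we write $x(P)$ for the probability that the first $d$ choices lie in $P$.

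**Parameters.** Let $B=2^{h+6}$. Choose $j\in[h]$ and positive integers $L,k,\tau$ with $LB^{k-1}\le A$. For $d\in[h]$, put
$$L_d=\begin{cases}L&d\le j\\1&d>j\end{cases}\qquad\qquad k_d=\begin{cases}1&d<j\\k&d\ge j.\end{cases}$$
Finally, set
$$K=\prod_dL_dk_d=L^jk^{D-j},\qquad T_0=KH\tau,\qquad\gamma=\tfrac18\sqrt{(\ln A)/\tau}.$$

**The schedule.** The interval $[T_0]$ is the only *step* of level $0$. Each step of level $d-1$ is cut into $L_d$ equal *stages* of level $d$. Each such stage is cut into $k_d$ equal steps of level $d$.

At level $d$, fix $L_d$ disjoint blocks of $B^{k_d-1}$ actions. Every stage of level $d$ gets an independent random chain $S_1\supset\dots\supset S_{k_d}$, as follows.

- If the stage is the $l$-th one in its parent step, then $S_1$ is the $l$-th block.
- For $e<k_d$, the set $S_{e+1}$ is a uniformly random subset of $S_e$ of size $|S_e|/B$.

The single element of $S_{k_d}$ is the *survivor* of the stage. Put $S_{k_d+1}=\emptyset$. For $t$ in the $e$-th step of this stage, define
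$$S^t_d=S_e,\qquad G^t_d=S_e\setminus S_{e+1},\qquad w^t_d=w^t_{d-1}B^{\,l-L_d-1},$$
with $w^t_0=1$.

Write $S^t_{\le d}=S^t_1\times\dots\times S^t_d$, and define $G^t_{\le d}$ in the same way. The set $G^t_{\le d}$ is constant on each step of level $d$. By induction on $d$, different steps of level $d$ have disjoint sets $G^t_{\le d}$.

**The payoffs.** Cut each step of level $h$ into $H$ *slots* of length $\tau$, one for each type. Each slot gets an independent, uniformly random *secret* in $[A]$. Let $\theta^t$ and $b^t$ be the type and the secret at time $t$. Draw independent bits $\xi^t[b]$ with mean $\frac12+\gamma\mathbb 1\{b=b^t\}$.

At time $t$, a player who takes path $p$ and final action $b$ at $(p,\theta^t)$ receives
$$\sum_{d=1}^hw^t_d\,\mathbb 1\{(p_1,\dots,p_d)\in S^t_{\le d}\}+\frac12\xi^t[b].\tag{5}$$
This lies in $[0,1]$, because $w^t_d\le w^t_{d-1}/B$. All payoffs after time $T_0$ are zero. These utilities arise in a finite two-player game in which the opponent secretly picks the type and the payoff table, and the type is revealed before the last move.

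### 5.2 The Regret on the Hard Instance

**Lemma 4.** *Let $T\ge T_0$ and $\gamma\le B^{-3hL}$. Suppose a learner has $\mathbb E[R^T]<\gamma T_0/16$ on every fixed utility sequence. Then, against (5),*
$$\sum_{t\le T_0}\mathbb E\,x^t(G^t_{\le h})\ge\frac78\,T_0 .$$

The path that such a learner takes usually reveals the current step, and the type then reveals the slot. A deviator can therefore play the slot's secret, which the learner cannot reliably identify.

**Theorem 3.** *Let $T\ge T_0$ and $\gamma\le B^{-3hL}$. For every learner, possibly randomized, some fixed utility sequence on the tree above gives*
$$\mathbb E[R^T]\ge\frac{\gamma T_0}{16}=\frac1{128}\sqrt{L^jk^{D-j}\,H\,T_0\ln A}.$$

Theorem 1 follows by taking the better of $j=1$ and $j=D-1$.

## 6 Conclusions and Future Research

At fixed depth, the full gap of EFCCE can be learned with regret within logarithmic factors of the worst-case external regret. We have identified those factors up to constants in the ranges of Theorem 1. This gives a statistical counterpart to the computational separation between EFCCE and EFCE observed by FCS.

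Three questions remain. We have not determined the optimal dependence on $D$. Our bounds are not shown to match for $T<(M\Lambda^D)^2$ or for $\sqrt A<\log_2T<A$. Finally, the lower bound concerns regret against an adversary, so it does not exclude faster convergence in self-play.

## A Proofs

### A.1 Proof for Section 2

**Proof of Lemma 1.** Both $f_I=M_I$ and $f_I=\rho_I$ satisfy $\sum_{J\in\mathcal C(I,a)}f_J\le f_I$. For $M_I$ this follows from the definition. For $\rho_I$, fix the action $a$ at $I$ and choose the continuations at the sets $J\in\mathcal C(I,a)$ independently. The same argument gives $\sum_{I\text{ root}}\rho_I\le1$.

Since $\|b_J\|_1\le1$, the sum of $b(I\to J)f_J$ over the sets $J\succeq I$ of a given depth is nonincreasing in that depth. It starts at $f_I$, and there are at most $D$ depths.

Finally, induction on the tree gives $\sum_{J\succeq I}q(J)\le M_I$ for every $q\in\mathcal Q_I$. Apply this at the roots to the uniform strategy, for which $q(J)\ge A^{1-d(J)}$. ∎

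### A.2 Proof for Section 4.1

**Proof of Lemma 2.** A *phase* is the period between consecutive restarts. A round is *processed* if Line 2 is executed. An unprocessed round is the last round of its phase.

*Part 1: the caps.* Every cap has the form $2^i/n$ with $i\ge0$. It is smaller than $2$, because it is doubled only when it is below $y[a]\le1$. Each adjustment adds at least $1/n$ to $C$, so the loop terminates.

When an output is produced, either a restart has just occurred or no adjustment applies. In both cases
$$y^t[a]\le m^t[a]\le8y^t[a]+1/n,\tag{6}$$
which proves (a).

*Part 2: one phase.* Consider the potential
$$\Phi=\ln W+\tfrac38\|m\|_1+\tfrac18C .$$
It equals $2\ln n+\frac38$ at the start of the phase. We track its change under each operation.

- Doubling $m[a]$ changes the cap by $\Delta=m[a]<y[a]$ and multiplies $W$ by $1-y[a]/2$. So $\Phi$ changes by at most $-\frac\Delta2+\frac{3\Delta}8+\frac\Delta8=0$.
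- Halving $m[a]$ changes the cap by $\Delta=m[a]/2>4y[a]$ and multiplies $W$ by $1+y[a]$. So $\Phi$ changes by at most $\frac\Delta4-\frac{3\Delta}8+\frac\Delta8=0$.
- For Line 2, put $r=g-\langle y,g\rangle\mathbf 1$ and $s'=\frac\Lambda Ns\in[0,1]^n$. Use Cauchy–Schwarz, Hoeffding's lemma, and the inequality $e^{-2u}\le1-u/2$ on $[0,1]$. The change in $\ln W$ is at most
$$\tfrac12\ln\sum_ay[a]e^{2r[a]/\beta}+\tfrac12\ln\sum_ay[a]e^{-2s'[a]}\le\frac{\varrho_t^2}{4\beta^2}-\frac14\langle y,s'\rangle .$$
Since $C$ grows by $\langle y,s'\rangle$, the potential grows by at most $\varrho_t^2/(4\beta^2)$.

Every processed round has $V\le\Lambda\beta^2$. Hence $\Phi\le2\ln n+\frac38+\frac\Lambda4$ throughout the phase.

Let $Q_a$ be the regret to action $a$ over the processed rounds of the phase. The toll budget gives $z[a]\ge Q_a/\beta-\Lambda$. We also have $\ln W\ge z[a]-\ln2$, $\|m\|_1\ge1$, and $\ln2+2\ln n\le2\Lambda$. Together these yield
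$$Q_a\le\beta\,(4\Lambda-C/8).\tag{7}$$
In particular, a phase ended by Line 4 has $Q_a\le-8\Lambda\beta$.

*Part 3: the total regret.* By (7), a phase that is not ended by Line 4 has $Q_a\le4\Lambda\beta$. There are three cases for such a phase.

- It is the first phase. The bound is then $4\Lambda\delta$.
- It follows a restart in Line 4. The preceding phase had scale $\beta/2$ and regret at most $-4\Lambda\beta$, so the two phases together contribute at most zero.
- It follows a restart in Line 1 at time $t$. The bound is then $8\sqrt{\Lambda V^t}$, where $V^t=\sum_{t'\le t}\varrho_{t'}^2$.

An unprocessed round $t$ contributes at most $\varrho_t\le\sqrt{\Lambda V^t}$. After a restart in Line 1 we have $\Lambda\beta^2=4V^t$, so $V^t$ grows by a factor of at least $4$ between consecutive such restarts. Summing $9\sqrt{\Lambda V^t}$ over them gives at most $18\sqrt{\Lambda V^T}$. This proves (b).

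*Part 4: movement and tolls.* Each restart at least doubles $\beta$. Just before a restart we have $\beta\le T$. For Line 1 this holds because $\beta^2<V/\Lambda\le T$. For Line 4 it holds because $-T\le Q_a\le-8\Lambda\beta$. The number of phases is therefore at most $P=\log_2(4T/\delta)$.

Each increment of $C$ is at most $1$ and occurs while $C<96\Lambda$. So $C\le97\Lambda$ at all times. A restart never raises a cap. Since $N\ge\Lambda$, the rounds of one phase satisfy
$$\sum_t\Big(\|(m^{t+1}-m^t)^+\|_1+8\langle y^t,s^t\rangle\Big)\le8\,\frac N\Lambda\cdot97\Lambda+8,$$
where the last term covers an unprocessed round.

By (6), $\langle m^t,s^t\rangle\le8\langle y^t,s^t\rangle+\frac1n\sum_as^t[a]$. The last term sums to at most $N$ over the whole run. The left side of (c) is thus at most $(776N+8)P+N\le800NP$. ∎

### A.3 Proofs for Section 4.2

**Proof of Lemma 3.**

*Part 1: the hypotheses of Lemma 2.* Each entry of (2) is $x^t(I)$ times the value of a continuation from $J$. The range of $g^t_{I,J}$ is therefore at most $x^t(I)\rho^t_J\le1$. The coefficients in (3) sum to at most one, so all tolls lie in $[0,1]$.

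We show by downward induction on $d=d(J)$ that
$$\sum_ts^t_J[a]\le N_d\quad\text{and}\quad\sum_t\kappa^t_J\le N_{d-1}.$$
At depth $D$, both sums vanish. At depth $d<D$, the first bound follows from (3) and the second bound at depth $d+1$. Lemma 2(c), applied to the at most $D$ learners at $J$, then gives
$$\sum_t\kappa^t_J\le\tfrac{800}9\,N_d\log_2(4TA^{d-1})\le N_{d-1}.$$

*Part 2: the caps dominate the fixed point.* Suppose the denominator of (1) is positive at $J$. Since $q^t_I[(J,a)]=q^t_I(J)\,y^t_{I,J}[a]$, we can write
$$x^t[(J,a)]=\sum_{I\preceq J}\alpha_I\,y^t_{I,J}[a],$$
with coefficients $\alpha_I\ge0$ that do not depend on $a$. Summing over $a$ shows that $\sum_I\alpha_I=x^t(J)$. By Lemma 2(a),
$$x^t[(J,a)]\le9D\,x^t(J)\,\bar m^t_J[a].$$
This also holds when the denominator is zero, because every cap at $J$ is at least $1/|\mathcal A(J)|$. If $I_0$ is the root above $J$, it follows that
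$$x^t(J)\le(9D)^{D-1}\,\bar m^t(I_0\to J).\tag{8}$$

*Part 3: growth of the products of caps.* By Lemma 2(a), $\|\bar m^t_J\|_1\le1$, so Lemma 1 applies to $\bar m^t$. Define
$$U^t_I=\sum_{J\succeq I}M_J\big(\bar m^{t+1}(I\to J)-\bar m^t(I\to J)\big)^+ .$$
We claim that $U^t_I\le DM_I\kappa^t_I$, and argue by downward induction. At depth $D$, both sides are zero.

At smaller depths, Lemma 1 gives $U^t_I\le DM_I$. For nonnegative numbers we also have $(u'v'-uv)^+\le(u'-u)^+v'+u(v'-v)^+$. Combining this with Lemma 1 and the induction hypothesis,
$$\begin{aligned}U^t_I&\le\sum_a\big(\bar m^{t+1}_I[a]-\bar m^t_I[a]\big)^+\sum_{J\in\mathcal C(I,a)}DM_J+\sum_a\bar m^t_I[a]\sum_{J\in\mathcal C(I,a)}DM_J\kappa^t_J\\&\le DM_I\Big(\|(\bar m^{t+1}_I-\bar m^t_I)^+\|_1+\langle\bar m^t_I,s^t_I\rangle\Big).\end{aligned}$$
By (4), these two bounds prove the claim.

The maximum of a sequence is at most its first term plus all of its upward movement. For a root $I_0$, therefore,
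$$\sum_{J\succeq I_0}M_J\max_t\bar m^t(I_0\to J)\le DM_{I_0}+\sum_tU^t_{I_0}\le DM_{I_0}(1+N_0).$$
Summing over the roots and using (8) completes the proof. ∎

**Proof of Theorem 2.** We may assume that $M=\sum_{I\text{ root}}M_I$. Then $\mathcal E\ge M$.

*Part 1: reduction to local regrets.* Let $\hat\pi_I$ attain $R_I$. Let $\mathcal J_I$ be the set of information sets that it reaches, and let $a_J$ be its action at $J$. Then $I\in\mathcal J_I$ and $|\mathcal J_I|\le M_I$. The values $v^t_{I,J}$ telescope, giving
$$x^t(I)\langle\ell^t,\hat\pi_I-q^t_I\rangle_I=\sum_{J\in\mathcal J_I}\big(g^t_{I,J}[a_J]-\langle g^t_{I,J},y^t_{I,J}\rangle\big).$$
Put $V_{I,J}=\sum_t(x^t(I)\rho^t_J)^2$. Lemma 2(b) yields
$$R_I\le\Big(\sum_tr^t_I\Big)^++\sum_{J\in\mathcal J_I}\Big(18\sqrt{\Lambda V_{I,J}}+4\Lambda A^{1-d(J)}\Big).$$
The right side is nonnegative, so its sum over all $I$ bounds $R^T$.

We have $|r^t_I|\le x^t(I)\rho^t_I$, and $\sum_I\lambda^t_Ir^t_I=0$ by Proposition 1. Proposition 2 therefore gives $\sum_I(\sum_tr^t_I)^+\le\frac32\sum_I\sqrt{V_{I,I}}$. Each $J$ lies in at most $D$ of the sets $\mathcal J_I$. By Lemma 1,
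$$R^T\le20\sqrt\Lambda\sum_I\sum_{J\in\mathcal J_I}\sqrt{V_{I,J}}+4\Lambda DM.$$

*Part 2: the envelope bound.* Since $\rho^t_J\le1$,
$$V_{I,J}\le\Big(\max_tx^t(I)\Big)\sum_tx^t(I)\rho^t_J.$$
Two applications of Lemma 1 give, at each time $t$,
$$\sum_Ix^t(I)\sum_{J\in\mathcal J_I}\rho^t_J\le D\sum_Ix^t(I)\rho^t_I\le D^2 .$$
By Cauchy–Schwarz, $R^T\le20D\sqrt{\Lambda\mathcal ET}+4\Lambda DM$.

If $\Lambda M\le T$, then $\Lambda M\le\sqrt{\Lambda\mathcal ET}$. Otherwise $R^T\le T\le\sqrt{\Lambda\mathcal ET}$. In both cases,
$$R^T\le24D\sqrt{\Lambda\mathcal ET}.\tag{9}$$

We have $1\le N_0\le100^{D-1}\Lambda\log_2(4T)\,(D\log_2(4AT))^{D-2}$. Substituting Lemma 3 into (9) gives the first bound, with constant $24\sqrt2\cdot30^{D-1}D^D\le(34D)^D$. The second bound follows from (9) and $\mathcal E\le\sum_IM_I\le D|\mathcal I|$.

*Part 3: running time.* Apart from the adjustments, an iteration takes $O(|\Sigma|D)$ operations. A learner with $n$ actions makes at most $97\Lambda n$ adjustments per phase, and it has $O(\log(TA^D))$ phases.

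To find an adjustment, use the keys $e^{z[a]}/m[a]^2$, which are proportional to $y[a]/m[a]$. Keep a max-heap of all actions and a min-heap of those with $m[a]>1/n$. The heaps take $O(n)$ operations per round to build and $O(\Lambda)$ per adjustment to maintain. The action counts of all learners sum to at most $|\Sigma|D$, which gives the stated total. ∎

Corollary 1 follows from the first bound and Section 3.2.

### A.4 Proofs for Section 5

**Proof of Lemma 4.** Let $\alpha^t_d=\mathbb E\,x^t(G^t_{\le d})$, with $\alpha^t_0=1$. Fix $d\in[h]$ and a stage $F$ of level $\min\{d,j\}$.

The stake $w^t_d$ has a constant value $w\ge B^{-hL}$ on $F$. Also $|F|=T_0/L^{\min\{d,j\}}\ge T_0B^{-hL}$. The assumption on $\gamma$ thus gives
$$\gamma T_0\le w|F|/B.\tag{10}$$

Replace all utilities after $F$ by zero. This does not affect the learner's play up to the end of $F$. By assumption, its expected regret on the truncated sequence is below $\gamma T_0/16$.

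*Part 1: the deviation.* Take as triggers the paths in $\mathcal T=\bigcup_{t\in F}G^t_{\le d-1}$, viewed as information sets of depth $d$. For $p\in\mathcal T$, the times $t\in F$ with $p\in G^t_{\le d-1}$ form exactly one stage of level $d$. If $d\le j$, that stage is $F$. If $d>j$, it is a step of level $d-1$, which consists of one stage because $L_d=1$.

At $p$, the deviator plays the survivor of that stage, and plays action $1$ from then on. This deviation depends only on the chains.

The terms of (5) of levels below $d$ are the same for the deviator and the learner. So are all terms on paths that avoid $\mathcal T$. Given the chains, the secrets, and $x^t$, the last term of (5) has mean in $[\frac14,\frac14+\frac\gamma2]$ for both of them. It therefore costs the deviator at most $\gamma T_0/2$ in expectation.

It remains to compare the terms of levels $d,\dots,h$ on paths through $\mathcal T$. From these the deviator collects at least $w\sum_{t\in F}\alpha^t_{d-1}$ in expectation, because the survivor lies in $S^t_d$ throughout its stage.

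*Part 2: the learner before $F$.* Recall that $k_{d'}=1$ for $d'<j$.

If $d>j$, the blocks that contain the first $j$ actions of a path in $\mathcal T$ identify $F$. Such a path earns nothing at levels $d,\dots,h$ outside $F$.

If $d\le j$, then $\mathcal T$ is a single path, and it identifies the parent step of $F$. It earns rewards at these levels only during that step. The earlier stages of that step have length $|F|$ and stakes $w/B,w/B^2,\dots$. Levels $d,\dots,h$ together pay at most $w^t_dB/(B-1)$ per round.

In both cases the learner collects at most $w|F|B/(B-1)^2\le2w|F|/B$ before $F$.

*Part 3: the learner during $F$.* Levels above $d$ pay at most $2w/B$ per round. Level $d$ pays at most $w\,x^t(S^t_{\le d})$, and
$$x^t(S^t_{\le d})\le x^t(G^t_{\le d})+\big(1-x^t(G^t_{\le d-1})\big)+x^t\big([A]^{d-1}\times(S^t_d\setminus G^t_d)\big).$$
The set $S^t_d\setminus G^t_d$ is the next set of the current chain. Given $S^t_d$ and $x^t$, it is either empty or a uniformly random $1/B$ fraction of $S^t_d$. The last term therefore has expectation at most $1/B$.

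*Part 4: the recursion.* Combining Parts 1 to 3,
$$\frac{\gamma T_0}{16}>w\sum_{t\in F}\Big(2\alpha^t_{d-1}-1-\alpha^t_d-\frac5B\Big)-\frac{\gamma T_0}2 .$$
By (10),
$$\sum_{t\in F}(1-\alpha^t_d)\le2\sum_{t\in F}(1-\alpha^t_{d-1})+\frac{6|F|}B .$$
The stages $F$ partition $[T_0]$. The averages $\epsilon_d=\frac1{T_0}\sum_t(1-\alpha^t_d)$ thus satisfy $\epsilon_0=0$ and $\epsilon_d\le2\epsilon_{d-1}+6/B$. Hence $\epsilon_h\le6\cdot2^h/B<1/8$. ∎

**Proof of Theorem 3.** Suppose that a learner has $\mathbb E[R^T]<\gamma T_0/16$ on every fixed sequence, and run it against (5).

*Part 1: the learner often misses the secret.* Fix $t\le T_0$. Let $\zeta_b$ be the probability that $x^t$ assigns to final action $b$ under type $\theta^t$, summed over paths. Then $\sum_b\zeta_b=1$.

Condition on the chains, on the learner's randomness, and on everything before the current slot. Each $\zeta_b$ is then a function of the fewer than $\tau$ vectors $\xi$ already seen in the slot. Let $\mathbb P_b$ be their law when the secret is $b$, and $\mathbb P_0$ their law when all bits are fair. Then
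$$\mathbb E_0\big[(d\mathbb P_b/d\mathbb P_0)^2\big]\le(1+4\gamma^2)^\tau\le A^{1/16}.$$
By Cauchy–Schwarz and $\zeta_b^2\le\zeta_b$, we get $\mathbb E_b\zeta_b\le A^{1/32}(\mathbb E_0\zeta_b)^{1/2}$. Averaging over the secret and using concavity of the square root,
$$\mathbb E\,\zeta_{b^t}\le A^{1/32-1/2}\le2^{-15/32}<\tfrac34 .$$

*Part 2: the deviator usually finds it.* Take as triggers all pairs $(p,\theta^t)$ with $p\in G^t_{\le h}$ and $t\le T_0$. Each such pair belongs to exactly one slot, because different steps of level $h$ have disjoint sets $G^t_{\le h}$. At the pair, the deviator plays the secret of that slot.

This deviation changes only the last term of (5). At time $t$ it plays $b^t$ with probability at least $x^t(G^t_{\le h})$. By Lemma 4 and Part 1, its expected gain is at least
$$\frac\gamma2\Big(\frac78-\frac34\Big)T_0=\frac{\gamma T_0}{16}.$$
This contradicts the assumption. ∎

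### A.5 Proof of Theorem 1

The upper bounds follow from Theorem 2, together with the inequality $|\mathcal I|\le MA^{D-1}$ from Lemma 1.

For the lower bounds, take
$$L=\min\Big\{A,\Big\lfloor\frac{\log_BT}{15h}\Big\rfloor\Big\},\qquad k=1+\lfloor\log_B(A/L)\rfloor,\qquad\tau=\Big\lfloor\frac T{KH}\Big\rfloor .$$
Choose $T_D$ so that $L\ge1$ and $(\log_2T)^h\le T^{1/10}$ for all $T\ge T_D$. Then $LB^{k-1}\le A$ and $k\le\Lambda$. For every $j\in[h]$,
$$KH\Lambda\le(\log_2T)^hM\Lambda^D\le T^{3/5}.$$
It follows that $\tau\ge T/(2KH)$ and $T_0\ge T/2$. It also follows that $\gamma\le T^{-1/5}\le B^{-3hL}$, so Theorem 3 applies.

Since $M\ge D$, we have $H\ge M/D$. Taking the better of $j=1$ and $j=h$ gives
$$R^\star=\Omega_D\Big(\sqrt{MT\log A\cdot Lk\,\max\{L,k\}^{D-2}}\Big).$$

- If $\log_2T\le\sqrt A$, then $L=\Theta_D(\log T)$ and $L\le\sqrt A$. Hence $k=\Theta_D(\log A)$, which gives the first case.
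- If $\log_2T\ge A$, then $L=\Theta_D(A)$, which gives the second case.
- In between, $L=\Theta_D(\log T)=\Theta_D(\log(AT))$ and $k\ge1$. The lower bound is then within a factor $O_D(\sqrt{\log A})$ of the first expression. ∎
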